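\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\MM}{\mathfrak R}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Sb}{S_{\mathrm{blk}}}
\newcommand{\Sd}{S_{\mathrm{diag}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fat}{fat}

\title{Which Norm? A Trichotomy for Norm-Agnostic Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

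\begin{document}
\maketitle

\begin{abstract}
Regret bounds for linear bandits with changing arm sets are stated in a norm that is given to the learner. Norm-agnostic algorithms need not know the length of the parameter in this norm, but they still need the norm itself, which amounts to knowing the axes and units of the features. We determine how much of this knowledge can be dropped. Suppose that the product of the lengths of the parameter and the arms is at most $S$ in some unknown member of a family of norms. We prove that, for every family, the minimax regret at noise level $R>0$ is $\tilde\Theta(R\sqrt T+ST^{\alpha})$ with $\alpha\in\{0,\frac12,1\}$, and we characterize the three cases. We then classify all groups of linear maps. Sublinear regret is possible exactly when, up to finite index and a change of basis, the group only rescales and rotates separate blocks of features. For $m$ blocks in unknown units and finite arm sets, we give a deterministic and efficient algorithm with regret $\tilde\cO((R+S)\sqrt{mdT})$ and prove a matching lower bound. None of our algorithms needs a bound on the parameter or on the arms.
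\end{abstract}

\section{INTRODUCTION}

In round $t$ of a linear bandit problem, the learner is shown an arm set $\cX_t\subset\RR^d$, pulls some $x_t\in\cX_t$, and observes $y_t=\la x_t,\theta^*\ra+\eta_t$. The parameter $\theta^*$ is unknown and the noise $\eta_t$ has level $R$. Performance is measured by
\[
\Reg_T=\sum_{t=1}^T\max_{x\in\cX_t}\la x-x_t,\theta^*\ra .
\]
The standard algorithm OFUL \citep{ay11} requires an upper bound on $\|\theta^*\|$. \citet{gales22} showed how to do without it. For a fixed arm set, they use ordinary least squares and need no regularizer. For changing arm sets, their algorithm NAOFUL keeps a Euclidean regularizer and assumes $\|x\|\le1$. They give an example on which unregularized OFUL has linear regret, and they leave open the case of arms that grow without bound.

Thus, with changing arm sets, the learner no longer needs the value of the norm, but it must still be told \emph{which} norm to use. This is substantial information. Replacing each $x$ by $Ax$ and $\theta^*$ by $A^{-\top}\theta^*$ changes no reward. Yet it can make $\|\theta^*\|\max\|x\|$ arbitrarily large, even when $A$ only changes the unit of one feature. Nor can the features be normalized in advance, since future arm sets are hidden. What must a linear bandit algorithm know about the norm, and what does it cost to know less?

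We answer this question for every possible description of the learner's knowledge as a set of candidate norms. Let $\cA$ be a family of invertible matrices, each defining the norm $\|Ax\|$, and measure an instance in the most favorable one:
\begin{equation}\label{eq:size}
S_A=\|A^{-\top}\theta^*\|\,\max_{t\le T}\max_{x\in\cX_t}\|Ax\|,
\qquad S_\cA=\inf_{A\in\cA}S_A .
\end{equation}
Our results are summarized in Table~\ref{tab:summary}.

First, only three rates occur (Theorem~\ref{thm:main}). Over the instances with $S_\cA\le S$, the part of the minimax regret that depends on $S$ is $S$, $S\sqrt T$ or $ST$, up to logarithms. The family needs no structure, and the three cases are separated by its condition number and one combinatorial dimension.

Second, the criterion becomes explicit when the family is a group (Theorem~\ref{thm:group}). Changes of units are essentially the only noncompact symmetries compatible with sublinear regret. An algorithm that is invariant under overall scaling and a single shear already has linear regret on instances with $\|\theta^*\|\le1$ and $\|x\|\le1$. The failure of unregularized OFUL is therefore shared by every coordinate-free algorithm.

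Third, we find the price of unknown units, including its dependence on the dimension (Theorems~\ref{thm:units} and~\ref{thm:unitslb}). With $m\ge2$ equal blocks of features in unknown units and polynomially many arms, the minimax regret is $\tilde\Theta((R+S)\sqrt{mdT})$. It is attained by an invariant algorithm whose running time is that of OFUL up to a factor $\log T$.

We prove the trichotomy in Section~\ref{sec:family}, treat unknown units in Section~\ref{sec:units}, and classify groups in Section~\ref{sec:groups}. Section~\ref{sec:conclusion} lists open problems.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Family $\cA$ & Example & Minimax regret\\
\midrule
Bounded condition number & one norm, unknown lengths & $R\sqrt T+S$\\
Unbounded, finite dimension & unknown units & $(R+S)\sqrt T$\\
Infinite dimension & unknown shear & $ST$\\
\midrule
$m\ge2$ equal blocks, $d$ arms per round & one unit per block & $(R+S)\sqrt{mdT}$\\
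\bottomrule
\end{tabular}
\caption{Rates up to logarithmic factors. The first three rows exhaust all families and omit factors that depend only on $\cA$. The last row displays the dependence on $m$ and $d$, with $S$ measured by Eq.~\eqref{eq:blk}.}
\label{tab:summary}
\end{table}

\section{RELATED WORK}

The closest work on bandits is \citet{gales22}. With a tuning parameter $a$ and $S_*=\|\theta^*\|$, NAOFUL has regret $\tilde\cO(dR\sqrt T+dS_*+S_*^{1+2/a})$ for arms in the unit ball. \citet{ghosh21} adapt to $\|\theta^*\|$ by model selection. Both papers fix the Euclidean norm and adapt to one number, which is the first row of Table~\ref{tab:summary}. \citet{berkenkamp19} and \citet{ziomek24} adapt to kernel hyperparameters on a fixed domain. \citet{hadiji23} adapt to the range of the rewards and show that doing so rules out logarithmic regret. Their obstruction comes from rare large rewards. Ours occurs with Gaussian noise of known variance and a known range of means.

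Invariance has been studied in online learning with full information. \citet{ross13} and \citet{kotlowski17} give algorithms that are invariant to rescaling each feature. \citet{kotlowski17} also shows that no nontrivial worst-case bound invariant under all of $\GL_d$ is possible for Lipschitz losses when $d\ge2$. \citet{chen26} prove the corresponding impossibility for the square loss, together with a logarithmic bound for $d=1$. The contrast between diagonal and general matrices is thus known in those settings. Our lower bound for $\cA=\GL_d$ is its analogue for well-specified bandits.

Several of our tools are borrowed. Our dimension is a sequential fat-shattering dimension \citep{rakhlin15} of a class of partial functions \citep{alon21}. Lemma~\ref{lem:respond} adapts the constructions of \citet{littlestone88} and \citet{bendavid09}. Lemma~\ref{lem:agg} combines Exp4 \citep{auer02exp} with design-based exploration \citep{bubeck12}, and it adapts to the range in the spirit of \citet{hadiji23}. Algorithm~\ref{alg:uf} builds on SupLinUCB \citep{auer02,chu11}. Our $\sqrt T$ lower bounds use the change-point reasoning of nonstationary bandits \citep{garivier11}, although $\theta^*$ is fixed here. Section~\ref{sec:groups} uses a lemma of Furstenberg and standard arguments from geometric group theory.

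To our knowledge, neither a classification of families of norms nor a classification of symmetry groups was known, with bandit or full information. We also know of no earlier optimal regret bound for changing arm sets in unknown units.

\section{BACKGROUNDS}\label{sec:background}

An \emph{instance} consists of $\theta^*\in\RR^d$, nonempty compact arm sets $\cX_1,\dots,\cX_T$, and the noise laws. The horizon $T\ge2$ is known. Given the past and $x_t$, the law of $\eta_t$ depends only on $(t,x_t)$ and satisfies $\EE e^{v\eta_t}\le e^{v^2R^2/2}$ for all $v$, where $R>0$.

\paragraph{Assumptions on the arm sets.}
As in \citet{gales22}, the arm sets are chosen before play starts, and $\cX_t$ is disclosed in round $t$. We assume no bound on them. A \emph{policy} $\pi$ is a deterministic rule that selects $\pi_t\in\cX_t$ as a function of $\cX_1,\dots,\cX_t$.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_V^2=x^\top Vx$, and $\kappa(A)=\|A\|\|A^{-1}\|$. Let $\cX=\bigcup_t\cX_t$ and $B=\max_{x\in\cX}|\la x,\theta^*\ra|$.

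A \emph{family} is a nonempty set $\cA\subset\GL_d(\RR)$ that is closed under multiplication by positive scalars. This closure does not affect Eq.~\eqref{eq:size}. We always have $B\le S_\cA$. The family is \emph{bounded} if $\kappa(\cA)=\sup_{A\in\cA}\kappa(A)$ is finite. The minimax regret is
\[
\MM_T(\cA,S,R)=\inf_{\text{algorithms}}\ \sup_{\text{instances with }S_\cA\le S}\EE\,\Reg_T ,
\]
where the algorithm may know $\cA$, $S$ and $R$.

\paragraph{The dimension of a family.}
Fix $\gamma=1/(50d)$. A \emph{hypothesis} is a pair $h=(A,\theta)$ with $A\in\cA$ and $\|A^{-\top}\theta\|\le1$. We view it as the partial function $h(x)=\la x,\theta\ra\in[-1,1]$, defined only where $\|Ax\|\le1$. Any condition on $h(x)$ includes the requirement that $h(x)$ is defined.

For sets of hypotheses, put $\fat(\emptyset)=-1$ and $\fat(\cH)\ge0$ if $\cH\neq\emptyset$. For $n\ge0$, put $\fat(\cH)\ge n+1$ if there are $x\in\RR^d$ and $s\in\RR$ such that
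\[
\cH^+=\{h\in\cH:h(x)\ge s+\gamma\}\quad\text{and}\quad\cH^-=\{h\in\cH:h(x)\le s-\gamma\}
\]
both have $\fat\ge n$. The \emph{dimension} $k(\cA)\in\{1,2,\dots,\infty\}$ is $\fat$ of the set of all hypotheses.

\paragraph{Reference environments.}
All lower bounds use $\mathcal N(0,R^2)$ noise and the following consequence of Pinsker's inequality. If two environments, not necessarily linear, offer the same arms with means that differ by at most $\eps$, then the laws of the histories satisfy
\begin{equation}\label{eq:tv}
\mathrm{TV}\le \eps\sqrt T/(2R).
\end{equation}

\section{AN ARBITRARY FAMILY OF NORMS}\label{sec:family}

\begin{theorem}\label{thm:main}
Every family $\cA$ falls into exactly one of the following cases, where $k=k(\cA)$.
\begin{enumerate}
\item[(i)] $\cA$ is bounded. Then an algorithm that knows only $R$ and $T$ satisfies
\[
\EE\,\Reg_T=\cO\big((R\sqrt T+\kappa(\cA)S_\cA)\,d\log T\big).
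\]
\item[(ii)] $\cA$ is unbounded and $k<\infty$. Then $\MM_T(\cA,S,R)\ge S\lfloor\sqrt T\rfloor/10$, and an algorithm that knows only $\cA$ and $T$ satisfies
\[
\EE\,\Reg_T=\cO\big((R\sqrt{\log T}+S_\cA)\,d\sqrt{kT\log(dT)}\big).
\]
\item[(iii)] $k=\infty$. Then $ST/(5000d^2)\le\MM_T(\cA,S,R)\le2ST$.
\end{enumerate}
The lower bounds hold for all $S,R>0$ and use at most two arms per round. Consequently, for $S\ge R/\sqrt T$,
\[
\MM_T(\cA,S,R)=\tilde\Theta(R\sqrt T+ST^\alpha)
\]
with $\alpha=0,\frac12,1$ in the three cases. Here $\tilde\Theta$ hides only powers of $\log T$ and factors depending on $\cA$.
\end{theorem}

The dimension is defined at the single margin $\gamma$, whereas $\sqrt T$ regret requires predictions whose error vanishes with $T$. For general function classes, finiteness at one margin says nothing about smaller margins, and a continuum of rates occurs. The main step below shows that linearity amplifies constant accuracy to accuracy $\eps$ at a cost of order $\log(1/\eps)$. This excludes all rates between $\sqrt T$ and $T$.

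\begin{remark}
The trichotomy also holds for families of non-Euclidean norms, with $\theta^*$ measured in the dual norm. By John's theorem, each norm lies between $\|Ax\|$ and $\sqrt d\|Ax\|$ for some $A$. Replacing it by $\|Ax\|$ changes $S_\cA$ by a factor of at most $\sqrt d$.
\end{remark}

\begin{remark}
The assumption $R>0$ is essential. Without noise, the learner can pull an arm outside the span of its past pulls whenever one is offered, and otherwise play optimally. This has regret at most $2dB$ for every family.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}

The bound in (i) follows from a short modification of OFUL, given in Appendix~\ref{app:bounded}. The upper bound in (iii) is trivial. Assume now that $k<\infty$.

We first learn the unknown matrix to constant accuracy. Consider a deterministic \emph{questioner} that asks at most $n$ queries $v\in\RR^d$, each depending on the previous answers. An answer $\hat y\in\RR^d$ is \emph{$A$-accurate} if
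\[
\|\hat y-Av\|\le\rho:=3\gamma\sqrt d=0.06/\sqrt d .
\]
The questioner is \emph{$A$-legal} if each query satisfies $\|Av\|\le1$ whenever all earlier answers were $A$-accurate. The queries are internal computations, and no arm is pulled to answer them.

\begin{lemma}\label{lem:respond}
There is a set of at most $(51dn)^{dk}$ deterministic responders with the following property. For every $A\in\cA$ and every $A$-legal questioner, one of them gives only $A$-accurate answers.
\end{lemma}

\begin{proof}
Treat the $d$ coordinates separately. Coordinate $i$ of $Av$ is $h(v)$ for the hypothesis $h=(A,A^\top e_i)$. Divide $[-1,1]$ into $50d$ bins of length $2\gamma$.

For each coordinate, a responder holds a list of at most $k$ \emph{corrections}, each consisting of a query index and a bin. It also maintains a set $\cH$, initially all hypotheses. On query $v$, let $\cH_b$ be the members of $\cH$ whose value at $v$ lies in bin $b$. If the list prescribes a bin $b$ for this query, the responder answers its center and replaces $\cH$ by $\cH_b$. Otherwise it answers the center of a bin $\hat b$ maximizing $\fat(\cH_{\hat b})$, and keeps $\cH$. There are at most $(1+50dn)^k$ lists per coordinate.

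Given $A$ and the questioner, build the lists during the interaction. Add a correction exactly when the bin $b$ containing $h(v)$ is neither equal nor adjacent to $\hat b$. Each coordinate is then answered within $3\gamma$, and $h$ stays in $\cH$. At a correction the two bins are at distance at least $2\gamma$, so
\[
\fat(\cH)\ge\min\{\fat(\cH_b),\fat(\cH_{\hat b})\}+1=\fat(\cH_b)+1 .
\]
Hence each coordinate needs at most $k$ corrections.
\end{proof}

The next lemma is the amplification step. It resembles iterative refinement for linear systems: subtract the part of a vector that is already understood, magnify the remainder, and ask again.

\begin{lemma}\label{lem:policies}
There is a set $\Pi$ of policies with $\log|\Pi|=\cO(dk\log(dT))$ such that, on every instance, some $\pi\in\Pi$ has regret at most $2S_\cA$.
\end{lemma}

\begin{proof}
Let $p=\lceil\log_2(7d^{3/2}T)\rceil$. The questioner stores some of its queries as the columns of a matrix $Z$, and their answers as the columns of $\hat Y$. Both matrices start empty and persist across rounds. To \emph{expand} a vector $x$, it sets $v_0=x$ and does the following for $i=0,\dots,p-1$.
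\begin{enumerate}
\item Ask $v_i$, receive $\hat y$, and let $M=\hat Y\hat Y^\top+I/16$.
\item If $\hat y^\top M^{-1}\hat y>1$, append $v_i$ to $Z$ and $\hat y$ to $\hat Y$, and let $c_i$ be the indicator of the new column. Otherwise let $c_i=\hat Y^\top M^{-1}\hat y$.
\item Set $v_{i+1}=2(v_i-Zc_i)$.
\end{enumerate}
In both branches, $\|c_i\|\le1$ and $\|\hat y-\hat Yc_i\|\le1/4$. In the second branch this holds because the least-norm solution $u$ of $[\hat Y,\ I/4]\,u=\hat y$ has first part $c_i$ and $\|u\|^2=\hat y^\top M^{-1}\hat y\le1$. Padding coefficient vectors with zeros as $Z$ grows, we obtain
\begin{equation}\label{eq:expand}
x=Z\,c(x)+2^{-p}v_p,\qquad c(x)=\sum_{i<p}2^{-i}c_i,\qquad\|c(x)\|\le2 .
\end{equation}
In round $t$ the questioner expands each element of a barycentric spanner of $\cX_t$. This is a linearly independent subset of $\cX_t$ in which every arm has coefficients in $[-1,1]$, and every compact set has one \citep{awerbuch04}. There are at most $n=dTp$ queries in total.

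Fix an instance with $B>0$, the case $B=0$ being trivial. Fix $A\in\cA$, scaled so that $\max_{x\in\cX}\|Ax\|=1$. We show by induction that, under $A$-accurate answers, every $v_i$ satisfies $\|Av_i\|\le1$. Suppose this holds so far and $Z$ has $q$ columns. Each stored answer has norm at most $1.06$ and more than doubled $\det M$. By the AM--GM inequality, $2^q\le(1+20q/d)^d$, which forces $q\le8d$. Therefore
\begin{align*}
\|A(v_i-Zc_i)\|&\le\|Av_i-\hat y\|+\|\hat y-\hat Yc_i\|+\|(\hat Y-AZ)c_i\|\\
&\le\rho+\tfrac14+\rho\sqrt{8d}\le\tfrac12 ,
\end{align*}
and $\|Av_{i+1}\|\le1$. So the questioner is $A$-legal, and some responder of Lemma~\ref{lem:respond} is $A$-accurate throughout.

With this responder, let $w=Z^\top\theta^*/S_A\in[-1,1]^{8d}$, using the final $Z$ padded with zero columns. Let $\hat w\in[-1,1]^{8d}$ be $w$ rounded to multiples of $2^{-p}$. By Eq.~\eqref{eq:expand}, every expanded $x$ satisfies
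\[
\big|\la x,\theta^*\ra/S_A-\la c(x),\hat w\ra\big|\le2^{-p}(1+2\sqrt{8d})\le7\sqrt d\,2^{-p}\le1/(dT).
\]
Extending these predictions linearly from the spanner gives $\la x,\theta^*\ra/S_A$ within $1/T$ on all of $\cX_t$. Pulling the arm with the largest prediction therefore has total regret at most $2S_A$.

Let $\Pi$ contain this policy for every responder and every grid point $\hat w$. A policy plays arbitrarily once its $Z$ has more than $8d$ columns. Then
\[
|\Pi|\le(51d^2Tp)^{dk}(2^{p+1}+1)^{8d}.
\]
Since $\Pi$ is finite and does not depend on $A$, we may take the infimum over $A$.
\end{proof}

It remains to compete with $\Pi$ without knowing the scale of the rewards. The following lemma is proved in Appendix~\ref{app:agg}.

\begin{lemma}\label{lem:agg}
Let $w$ be a prior on a countable set of policies and let $\zeta>0$. An algorithm that knows only $w$ and $\zeta$ satisfies, for each policy $\pi$ in the set,
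\[
\EE\sum_{t=1}^T\la\pi_t-x_t,\theta^*\ra\le4\big(B+R\sqrt{2\log(2T)}\big)\Big(\frac{1+\log(1/w(\pi))}{\zeta}+\zeta dT\Big).
\]
\end{lemma}

The uniform prior on $\Pi$ and $\zeta=\sqrt{(1+\log|\Pi|)/(dT)}$ give the upper bound in (ii).

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}

\paragraph{Unbounded families.}
Choose $A_j\in\cA$ with $\|A_j\|=1$ converging to a singular matrix $A_\infty$. Take unit vectors $e,\omega$ with $\|A_\infty e\|=1$ and $A_\infty\omega=0$. Fix a small $\eps>0$. After passing to a subsequence, $\|A_je\|\ge1/2$ and $\|A_{j+1}\omega\|\le\eps\|A_j\omega\|$ for all $j$.

Let $z_j=\pm\omega/\|A_j\omega\|$, with the sign chosen so that $\la A_jz_j,A_je\ra\ge0$. Write
\[
A_jz_j=a\,\frac{A_je}{\|A_je\|}+b\,w,
\]
where $w$ is a unit vector orthogonal to $A_je$, $a,b\ge0$ and $a^2+b^2=1$. Let $u_j=A_je/\|A_je\|^2+w$, so that $\|u_j\|\le\sqrt5$. With $\Delta=S/5$ and $\theta_j=\Delta A_j^\top u_j$, we have
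\[
\la e,\theta_j\ra=\Delta,\qquad\la 2z_j,\theta_j\ra\ge2\Delta(a+b)\ge2\Delta,\qquad|\la2z_i,\theta_j\ra|\le S\eps\quad(i<j).
\]

Let $n=\lfloor\sqrt T\rfloor$ and form $n$ stages of $n$ rounds. For $j\le n+1$, instance $j$ has parameter $\theta_j$. It offers $\{e,2z_i\}$ in each stage $i\le\min\{j,n\}$, and $\{e\}$ afterwards. It satisfies $S_{A_j}\le2\sqrt5\Delta\le S$.

Consider the reference environment with the arm sets of instance $n+1$, in which $e$ has mean $\Delta$ and all other arms have mean zero. Let $P_i$ be the probability that the learner pulls $2z_i$ at least once in stage $i$ of this environment. We apply Eq.~\eqref{eq:tv}, with $o(1)$ referring to $\eps\to0$. If every $P_i\ge1/2$, the regret on instance $n+1$ is at least $\Delta n/2-o(1)$. Otherwise some $P_j<1/2$. Up to the end of stage $j$, and until $2z_j$ is pulled, the observed means of instance $j$ are within $S\eps$ of the reference means. So on instance $j$ the learner never pulls $2z_j$ with probability at least $1/2-o(1)$. The regret is again at least $\Delta n/2-o(1)$, which proves the lower bound in (ii).

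\paragraph{Infinite dimension.}
For a finite union $\cH=\bigcup_i\cH_i$, we claim that $\fat(\cH)\ge n$ implies
\begin{equation}\label{eq:subadd}
\sum_i\big(\fat(\cH_i)+1\big)\ge n+1 .
\end{equation}
This is clear for $n=0$. Suppose it holds for $n$, that $(x,s)$ witnesses $\fat(\cH)\ge n+1$, and that the sum is at most $n+1$. Applying the claim to $\cH^+$ and $\cH^-$ shows that $\fat(\cH_i\cap\cH^\pm)=\fat(\cH_i)$ for every $i$. For a nonempty $\cH_i$ this contradicts the definition of $\fat$.

Fix $\eps>0$ and $n$. Partition $\cH^+$ and $\cH^-$ according to which interval of length $\eps$ contains $h(x)$. By Eq.~\eqref{eq:subadd}, every set of sufficiently large $\fat$ has a \emph{split} of the following kind. There are a point $x$, numbers $v_+,v_-\in[-1,1]$ with $v_+-v_-\ge2\gamma$, and two subsets with $\fat\ge n$ on which $h(x)$ is within $\eps$ of $v_+$ and $v_-$, respectively.

Since $k=\infty$, we can split recursively to depth $T+1$. At the first split, keep only a side whose value $v^\circ$ has $|v^\circ|\ge\gamma$, and call the point $x^\circ$. The remaining splits give points $x_{\sigma_{<t}}$, values $v_{\sigma_{\le t}}$, and a hypothesis $(A_\sigma,\theta_\sigma)$ at each leaf $\sigma\in\{\pm1\}^T$. Let $s_{\sigma_{<t}}$ be the midpoint of the two values at a node, and put
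\[
z_{\sigma_{<t}}=\frac\gamma2\Big(x_{\sigma_{<t}}-\frac{s_{\sigma_{<t}}}{v^\circ}x^\circ\Big),
\qquad
\mu_{\sigma_{\le t}}=\frac\gamma2\big(v_{\sigma_{\le t}}-s_{\sigma_{<t}}\big).
\]
Because $\frac\gamma2(1+1/\gamma)\le1$, we have
\[
\|A_\sigma z_{\sigma_{<t}}\|\le1,\qquad
|\la z_{\sigma_{<t}},\theta_\sigma\ra-\mu_{\sigma_{\le t}}|\le\eps,\qquad
\sigma_t\,\mu_{\sigma_{\le t}}\ge\gamma^2/2 .
\]
Draw $\sigma$ uniformly before play starts, and let $\theta^*=S\theta_\sigma$ and $\cX_t=\{\pm z_{\sigma_{<t}}\}$. Then $S_{A_\sigma}\le S$. In the reference environment with means $\pm S\mu_{\sigma_{\le t}}$, everything seen before the $t$-th pull is independent of $\sigma_t$. So each pull is wrong with probability $1/2$. By Eq.~\eqref{eq:tv}, letting $\eps\to0$ gives $\MM_T\ge\gamma^2ST/2$, as claimed in (iii).

\paragraph{Completing the proof.}
The bounds in (i) and (iii) are incompatible for large $T$, so the three cases are exclusive. Finally, offer two fixed arms $\pm x$ whose means $\pm\Delta$ have a random sign. In any family this can be done with $S_\cA=\Delta$. Taking $\Delta=S$ forces regret $S$ in the first round. Taking $\Delta=R/(2\sqrt T)$ forces regret $R\sqrt T/4$ by Eq.~\eqref{eq:tv}. This gives the last assertion of the theorem. \qed

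\section{UNKNOWN UNITS}\label{sec:units}

We now study the main example of case (ii). The coordinates are divided into $m$ known blocks, $x=(x^{(1)},\dots,x^{(m)})$, and each block has its own unknown unit. We measure an instance by
\begin{equation}\label{eq:blk}
\Sb=\max_{x\in\cX}\sum_{j=1}^m\|x^{(j)}\|\,\|\theta^{*(j)}\| .
\end{equation}
Rescaling or rotating the blocks leaves $\Sb$ unchanged. By Cauchy--Schwarz, $\Sb\le S_A$ for every such map $A$. When each coordinate is its own block, we write $\Sd=\max_{x\in\cX}\sum_i|x_i\theta_i^*|$. Note that $B\le\Sd\le\Sb$.

Let $D_{t,j}=\max_{s\le t}\max_{x\in\cX_s}\|x^{(j)}\|$ be the running scale of block $j$. This scale may jump by a huge factor in every round, and exploring after each jump would cost linear regret. However, block $j$ has a negligible effect on the rewards until $D_{t,j}$ is within a polynomial factor of $D_{T,j}$. So only its last large jump matters, although the learner cannot tell which jump is the last.

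Algorithm~\ref{alg:uf} therefore freezes the scales for a window of rounds and ignores any block that outgrows its frozen scale. Each accuracy level has its own window length. Coarse levels restart more often, because their mistakes are expensive and their data are cheap to replace. The parameters are
\begin{gather*}
N=6mT^3,\qquad\iota=\log(1+TN^4),\qquad L=\max\big\{0,\lfloor\log_2\sqrt{T/(d\iota)}\rfloor\big\},\\
h_l=\big\lceil2^l\sqrt{d\iota T/m}\big\rceil,\qquad\beta=R\sqrt{2\log(2KT(L+1)/\delta)} .
\end{gather*}
Level $l\in\{0,\dots,L\}$ divides time into consecutive windows of length $h_l$. In round $t$ of a window that began in round $s$, it uses the features
\begin{equation}\label{eq:phi}
\phi_{t,l}(x)^{(j)}=
\begin{cases}
x^{(j)}/(ND_{s,j})&\text{if }D_{t,j}\le ND_{s,j}\quad(\text{with }0/0=0),\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\begin{algorithm}[t]
\caption{UFSup (Unit-Free SupLinUCB)}\label{alg:uf}
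\begin{algorithmic}[1]
\STATE \textbf{Input:} the blocks, $R$, $T$, $K$, $\delta$
\FOR{$t=1,\dots,T$}
\STATE For each level $l$ whose window starts now, set $V_l=N^{-4}I$ and $b_l=0$.
\STATE Let $\cY_0=\cX_t$.
\FOR{$l=0,\dots,L$}
\IF{some $x\in\cY_l$ has $\|\phi_{t,l}(x)\|_{V_l^{-1}}>2^{-l}$}
\STATE Pull the first such $x$, and let $\phi=\phi_{t,l}(x)$.
\STATE Add $\phi\phi^\top$ to $V_l$ and $y_t\phi$ to $b_l$. Go to the next round.
\ENDIF
\STATE Let $\hat\mu_l(x)=\phi_{t,l}(x)^\top V_l^{-1}b_l$.
\STATE Let $\cY_{l+1}=\{x\in\cY_l:\hat\mu_l(x)\ge\max_{\cY_l}\hat\mu_l-2\beta2^{-l}\}$.
\ENDFOR
\STATE Pull the first arm of $\cY_{L+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:units}
Suppose each arm set is a list of at most $K$ arms. The choices of UFSup are invariant under rescaling and rotating the blocks. With probability at least $1-\delta$,
\[
\Reg_T\le\big(13\,\Sb+(48L+8)\beta\big)\sqrt{md\iota T}=\tilde\cO\big((R+\Sb)\sqrt{mdT}\big).
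\]
The hidden logarithms involve only $m$, $T$, $K$ and $1/\delta$.
\end{theorem}

\begin{theorem}\label{thm:unitslb}
Suppose there are $m\ge2$ blocks of equal size and $T\ge md\max\{1,4R^2/S^2\}$. For every algorithm, some instance with $\Sb\le S$ and at most $d$ arms per round has
\[
\EE\,\Reg_T\ge c\,(R+S)\sqrt{mdT},
\]
where $c>0$ is universal.
\end{theorem}

Theorem~\ref{thm:unitslb} is proved in Appendix~\ref{app:unitslb}. With known units and $R=S=1$, SupLinUCB has regret $\tilde\cO(\sqrt{dT})$ \citep{chu11}. The price of $m$ unknown units is therefore a factor $\sqrt m$, up to logarithms.

\paragraph{Computational complexity.}
With rank-one updates of $V_l^{-1}$, UFSup takes $\cO(d^2K\log T)$ time per round.

\medskip
For arbitrary compact arm sets we use the following explicit set of policies, constructed in Appendix~\ref{app:diag}.

\begin{lemma}\label{lem:diag}
For each integer $n\ge1$ there is a set $\Pi_n$ of at most $(3n^2T)^d$ policies such that, on every instance, one of them has regret at most $2dT\Sd/n$.
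\end{lemma}

\begin{corollary}\label{cor:free}
An algorithm whose only input is $T$ satisfies, on every instance with $B>0$,
\[
\EE\,\Reg_T=\cO\Big((B+R\sqrt{\log T})\,d\sqrt T\,\log\frac{dT\Sd}{B}\Big).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:agg} with $\zeta=1/\sqrt T$ and a prior that spreads mass $1/(n(n+1))$ uniformly over $\Pi_n$. Compare with the best policy for $n=\lceil dT\Sd/B\rceil$.
\end{proof}

Since $\Sd\le\|\theta^*\|\max\|x\|$, the unknown Euclidean norm enters this bound only through a logarithm when the mean rewards are bounded. This algorithm is not computationally efficient.

\subsection{Proof of Theorem~\ref{thm:units}}

Rescaling a block leaves the features in Eq.~\eqref{eq:phi} unchanged, and rotating it applies a fixed orthogonal map to them. This proves invariance. Write $S=\Sb$, so that $D_{T,j}\|\theta^{*(j)}\|\le S$ for every $j$. We assume $T\ge d\iota$, since otherwise the bound exceeds $2ST$.

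\paragraph{There are few bad windows.}
Call a window starting in round $s$ \emph{bad} if it contains a round $t$ in which some block $j$ has both $D_{t,j}>ND_{s,j}$ and $D_{t,j}>D_{T,j}/N$. Every later window starts with a scale above $D_{T,j}/N$, which cannot grow by a factor $N$. So each block makes at most one window per level bad, and each level has at most $m$ bad windows.

In a good window, let $\vartheta^{(j)}=ND_{s,j}\theta^{*(j)}$. Every ignored block has $D_{t,j}\le D_{T,j}/N$. Hence, throughout the window,
\begin{equation}\label{eq:missp}
\|\vartheta\|\le N\sqrt m\,S,\qquad|\la x,\theta^*\ra-\la\phi_{t,l}(x),\vartheta\ra|\le mS/N\quad(x\in\cX_t).
\end{equation}

\paragraph{Estimates in good windows.}
Suppose level $l$ computes $\hat\mu_l(x)$, and put $\phi=\phi_{t,l}(x)$. Let $u$ range over the rounds stored in $V_l$, with features $\phi_u$, and let $a_u=\phi^\top V_l^{-1}\phi_u$. Then $\hat\mu_l(x)=\sum_ua_uy_u$ and $\sum_ua_u^2\le\|\phi\|^2_{V_l^{-1}}\le4^{-l}$.

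We use the independence argument of \citet{auer02}. Without changing the law of the process, draw independent noise variables in advance for all triples of round, arm and level. A pull made by level $l$ uses the variable of level $l$. By induction, the noise of the levels below $l$ determines whether level $l$ is reached, the set $\cY_l$, the matrix $V_l$ and the pulls of level $l$. Conditionally on that noise, $\sum_ua_u\eta_u$ is sub-Gaussian with variance proxy $R^24^{-l}$. By a union bound, with probability at least $1-\delta$, all these sums have absolute value at most $\beta2^{-l}$. We work on this event.

In a good window, Eq.~\eqref{eq:missp} bounds the other errors. The ignored blocks contribute at most $mS/N$ at $x$ and at most $\sqrt T\,mS/N$ through the stored rounds. Regularization contributes $N^{-4}|\phi^\top V_l^{-1}\vartheta|\le N^{-2}\|\vartheta\|\le\sqrt mS/N$. Thus
\begin{equation}\label{eq:conf}
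|\hat\mu_l(x)-\la x,\theta^*\ra|\le\beta2^{-l}+\xi,\qquad\xi=3m\sqrt T\,S/N .
\end{equation}
When Eq.~\eqref{eq:conf} holds on $\cY_l$, every arm of $\cY_{l+1}$ is within $4\beta2^{-l}+2\xi$ of the best arm of $\cY_l$. Moreover, either that best arm survives, or the maximizer of $\hat\mu_l$ is within $2\xi$ of it.

\paragraph{Summing the regret.}
Let $l(t)$ be the first level that pulls in round $t$ or is in a bad window, and let $l(t)=L+1$ if there is none. Then $x_t\in\cY_{l(t)}$, and all lower levels satisfy Eq.~\eqref{eq:conf}. So the regret of round $t$ is at most $2S$ if $l(t)=0$, and at most $8\beta2^{-l}+2l\xi$ if $l(t)=l\ge1$.

Each pull by level $l$ increases $\log\det V_l$ by at least $\log(1+4^{-l})\ge4^{-l}/2$. Since $\|\phi\|^2\le m\le d$, the total increase in a window is at most $d\iota$. For $l\le L$, the number of rounds with $l(t)=l$ is therefore at most
\[
2\cdot4^ld\iota\,(T/h_l+1)+mh_l\le6\cdot2^l\sqrt{md\iota T},
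\]
where we used $2^l\le\sqrt{T/(d\iota)}$. Level $0$ thus contributes at most $12S\sqrt{md\iota T}$. Apart from the terms in $\xi$, each of the levels $1,\dots,L$ contributes at most $48\beta\sqrt{md\iota T}$, and the rounds with $l(t)=L+1$ contribute at most $8\beta2^{-L-1}T\le8\beta\sqrt{d\iota T}$. The terms in $\xi$ sum to at most $2(L+1)\xi T\le S$. \qed

\section{INVARIANT ALGORITHMS}\label{sec:groups}

UFSup is invariant under changes of units. We now show that no essentially different symmetry is possible. A group \emph{acts by block similarities} if there is a decomposition $\RR^d=U_1\oplus\dots\oplus U_m$, with an inner product on each $U_j$, such that every element preserves each $U_j$ and acts on it as a positive multiple of an orthogonal map.

\begin{theorem}\label{thm:group}
Let $G$ be any subgroup of $\GL_d(\RR)$ containing the positive scalars.
\begin{enumerate}
\item[(a)] $G$ is bounded if and only if it acts by block similarities with one block.
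\item[(b)] $k(G)<\infty$ if and only if a subgroup of finite index acts by block similarities.
\end{enumerate}
\end{theorem}

The group need not be closed or connected. The finite index in (b) allows, for example, permutations of the blocks.

An algorithm is \emph{$G$-invariant} if replacing every arm $x$ by $gx$ and $\theta^*$ by $g^{-\top}\theta^*$, for $g\in G$, does not change the law of the positions of its pulls in the lists of arms.

\begin{corollary}\label{cor:inv}
Suppose no finite-index subgroup of $G$ acts by block similarities. Then, for every $R>0$, every $G$-invariant algorithm has worst-case expected regret at least $T/(5000d^2)$ over two-armed instances with $\|\theta^*\|\le1$ and $\|x\|\le1$.
\end{corollary}

\begin{proof}
Take the instances of Theorem~\ref{thm:main}(iii) with $S=1$, and transform instance $\sigma$ by $A_\sigma\in G$. The regret is unchanged, and the new instance satisfies both norm bounds.
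\end{proof}

Block similarities are diagonalizable over $\mathbb C$, and no nonzero power of a shear is. So the corollary applies to any $G$ containing a shear. In particular, for $d\ge2$ it applies to every rule that sees the arms only through unregularized least-squares predictions and confidence widths, since these quantities are $\GL_d$-invariant.

\subsection{Proof of Theorem~\ref{thm:group}}

If $G$ is bounded, its elements with $|\det g|=1$ form a relatively compact group. Averaging over the closure gives an invariant inner product. The converse is clear, which proves (a).

For the ``if'' part of (b), write $G=\bigcup_{i\le n}G_0g_i$, where $G_0$ acts by block similarities. Let $Q$ map the blocks of $G_0$ isometrically onto coordinate blocks. For $g\in G_0g_i$, the instance written in the coordinates $Qg_ix$ satisfies
\[
\Sd\le\Sb\le S_{Qg}\le\kappa(Q)S_g .
\]
Apply Lemma~\ref{lem:agg} to the union of the sets $\Pi_{dT}$ of Lemma~\ref{lem:diag} in these $n$ coordinate systems. This gives $\MM_T(G,1,1)=o(T)$, so $k(G)<\infty$ by Theorem~\ref{thm:main}(iii).

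Now assume $k=k(G)<\infty$. We show that $G$ contains only polynomially many essentially different norms within a given distance, and then deduce its structure.

\paragraph{Step 1: polynomial growth.}
Let $W\subset\RR^d$ be a nonzero subspace, and let $A\in G$ satisfy $e^{-r}\|x\|\le\|Ax\|\le\|x\|$ on $W$. Consider the following questioner, which does not depend on $A$. It starts with a matrix $X_0$ whose columns are an orthonormal basis of $W$. At step $i$ it asks the columns of $X_i$, collects the answers in $\hat Y$, and sets
\[
P=\hat Y^\top\hat Y+I/100,\qquad X_{i+1}=\tfrac12X_iP^{-1/2}.
\]
Let $Y=AX_i$. Accurate answers give $\|\hat Y-Y\|\le\rho\sqrt d\le1/10$, and hence
\[
\tfrac12Y^\top Y\preceq P\preceq2Y^\top Y+\tfrac3{100}I .
\]
The first inequality gives $\|AX_{i+1}\|\le1$, so the questioner is $A$-legal. By the second, the smallest singular value $s_i$ of $AX_i$ satisfies
\[
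s_{i+1}\ge\frac{s_i}{\sqrt{8s_i^2+0.12}}\ge\min\{2s_i,1/5\}.
\]
After $\lceil2r\rceil+1$ steps, the final matrix $X$ is such that all singular values of $AX$ lie in $[1/5,1]$. The matrix $X$ is determined by the responder, and its columns span $W$. So any two matrices $A,A'$ served by the same responder satisfy $\|Ax\|/\|A'x\|\in[1/5,5]$ on $W\setminus\{0\}$. By Lemma~\ref{lem:respond}, at most $C(1+r)^{dk}$ responders are needed, where $C$ does not depend on $r$.

Choose a finite-index subgroup $G_0\le G$ for which a composition series of $\RR^d$, that is, a maximal chain of invariant subspaces, is as long as possible. Let $H$ be the closure in $\GL_d$ of $\{|\det g|^{-1/d}g:g\in G_0\}$. It has the same invariant subspaces as $G_0$. By the choice of $G_0$, each composition factor stays irreducible under every finite-index subgroup of $H$. It suffices to show that $H$ acts by block similarities.

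For an invariant subspace $W\neq0$ with any inner product, write $|g|_W=\log\kappa(g|_W)$. This function is subadditive and satisfies $|g^{-1}|_W=|g|_W$. There are constants $C,D$ such that, for all $g_1,\dots,g_n\in H$ and $r\ge0$,
\begin{equation}\label{eq:growth}
\max_i|g_i|_W\le r\ \text{ and }\ \min_{i\ne j}|g_i^{-1}g_j|_W>D
\quad\Longrightarrow\quad n\le C(1+r)^{dk}.
\end{equation}
For normalized elements of $G_0$ and the standard inner product, this follows with $D=\log25$ by applying the count above to scalar multiples of the $g_i^{-1}$. It extends to $H$ by continuity. Changing the inner product changes $|\cdot|_W$ by a bounded amount.

\paragraph{Step 2: $H$ acts by similarities on each composition factor.}
Let $\mu$ be a left Haar measure on $H$, and let $H_r=\{g\in H:|g|_{\RR^d}\le r\}$. This set is compact and has positive measure for $r>0$. By Eq.~\eqref{eq:growth}, it is covered by $C(1+r)^{dk}$ left translates of $H_D$, so $\mu(H_r)$ grows at most polynomially.

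For each $n$ there is therefore an $r\ge1$ with $\mu(H_{r+n})\le(1+1/n)\mu(H_r)$. For $g\in H_n$ we have $H_r\subset H_{r+n}\cap gH_{r+n}$. So translation by $g$ moves the uniform distribution on $H_{r+n}$ by at most $1/n$ in total variation. Push these distributions forward to the projective space of a composition factor $V$ by an orbit map. Any weak limit point as $n\to\infty$ is an $H$-invariant probability measure.

Furstenberg's lemma \citep[Corollary 3.2.2]{zimmer84} states that a subgroup of $\mathrm{PGL}(V)$ preserving a probability measure on projective space either is relatively compact or has a finite-index subgroup that preserves a proper nonzero subspace. The second alternative was excluded in Step 1. As in (a), $H$ then acts on $V$ by similarities for some inner product.

\paragraph{Step 3: $\RR^d$ is a direct sum of irreducible subspaces.}
Suppose not, and let $W$ be a minimal invariant subspace that is not such a sum. Let $U$ be a maximal proper invariant subspace of $W$. By minimality, $U=U_1\oplus\dots\oplus U_q$ with each $U_j$ irreducible. Let $U_0$ be a linear complement of $U$ in $W$, identified with $W/U$. Give $U_0,\dots,U_q$ the inner products from Step 2 and declare them orthogonal. Up to a positive scalar, $g\in H$ acts on $W=U\oplus U_0$ as
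\[
\begin{pmatrix}P&E\\0&O_0\end{pmatrix},\qquad P=\mathrm{diag}\big(\chi_1(g)O_1,\dots,\chi_q(g)O_q\big),
\]
where the $O_j$ are orthogonal and $\chi_j(g)>0$.

The complements of $U$ are the graphs of linear maps $F=(F_1,\dots,F_q):U_0\to U$, and $H$ acts on them by $g\cdot F=(PF+E)O_0^{-1}$. On the $j$-th component this is an affine similarity of ratio $\chi_j(g)$ in the Frobenius norm. No component has a point $F_j$ fixed by all of $H$. Otherwise $\{u\in W:u_j=F_ju_0\}$ would be an invariant complement of $U_j$, and by minimality $W$ would be a direct sum of irreducible subspaces. The matrix form also gives
\begin{equation}\label{eq:disp}
\kappa(g|_W)\ge\|g\cdot0\|_F/\sqrt d,
\qquad
\kappa(g|_W)\le(1+\|g\cdot0\|_F)^2\ \text{ if all }\chi_j(g)=1 .
\end{equation}

\emph{Case 1: $\chi_j(a)<1$ for some $j$ and $a\in H$.}
Work in component $j$. There $a$ has a unique fixed point $p$, and some $g\in H$ moves it to $p'\ne p$. Let $b=gag^{-1}$ and $\ell=\|p-p'\|_F$. Replace $a$ and $b$ by equal high powers. They then contract towards $p$ and $p'$ with a common ratio $\lambda\le1/10$, which we may take as small as we wish. They map the ball of radius $2\ell$ around $p$ into itself, with images at distance at least $\ell/2$ from each other.

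For distinct words $w,w'$ of length $n$ in $a$ and $b$, it follows that $\|w\cdot p-w'\cdot p\|_F\ge\lambda^{n-1}\ell/2$. So the isometry $w^{-1}w'$ moves $p$ by at least $\ell/(2\lambda)$, and it moves $0$ by at least $\ell/(2\lambda)-2\|p\|_F$. For small $\lambda$, Eq.~\eqref{eq:disp} gives $|w^{-1}w'|_W>D$. There are $2^n$ such words, each with $|w|_W=\cO(n)$. This contradicts Eq.~\eqref{eq:growth}.

\emph{Case 2: every $\chi_j$ is identically $1$.}
Now $H$ acts by affine isometries with no common fixed point. Fixed sets are affine subspaces, so finitely many elements already have no common fixed point. Under the group they generate, the orbit of $0$ is unbounded, since the circumcenter of a bounded orbit would be fixed.

Multiplying $g$ on the right by a generator or its inverse moves $g\cdot0$ by at most a constant $c$. So for any $M>c$ and each $i\ge1$, there is $g_i$ with $\|g_i\cdot0\|_F\in[iM,iM+c]$. For $i\neq j$ we have $\|g_i^{-1}g_j\cdot0\|_F\ge M-c$. For large $M$, Eq.~\eqref{eq:disp} then gives $|g_i^{-1}g_j|_W>D$, while $|g_i|_W=\cO(\log n)$ for $i\le n$. This again contradicts Eq.~\eqref{eq:growth}.

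Hence $\RR^d$ is a direct sum of irreducible subspaces. Each is isomorphic to a composition factor, so by Step 2 the group $H$ acts by block similarities. \qed

\section{CONCLUSION}\label{sec:conclusion}

With changing arm sets, a learner can do without the lengths of the parameter and the arms at almost no cost. It can do without the units of the features at a cost of order $S\sqrt T$. It cannot do without their axes. Every family of candidate norms behaves in one of these three ways.

Several questions remain. First, the dependence on $d$ and $k$ in Theorem~\ref{thm:main} is not claimed to be tight, and the algorithm for a general family is inefficient. Even for diagonal families, we do not know whether Corollary~\ref{cor:free} can be attained in polynomial time for exponentially large arm sets. Second, the hard instances use condition numbers that grow very quickly with $T$. It would be useful to know how the three rates interpolate when the condition number is large but fixed. Finally, our proofs use finite dimension and arm sets that are fixed in advance. We leave kernels and adaptively chosen arm sets open.

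\appendix

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:bounded}

We use two results of \citet[Theorem 1 and Lemma 11]{ay11}. Let $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$ with a deterministic $\lambda>0$. With probability at least $1-\delta$,
\[
\Big\|\sum_{s<t}x_s\eta_s\Big\|^2_{V_t^{-1}}\le R^2\log\frac{\det V_t}{\lambda^d\delta^2}.
\]
Moreover, $\sum_{t\le T}\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2\log(\det V_{T+1}/\lambda^d)$ always holds.

Let $D_t=\max_{s\le t}\max_{x\in\cX_s}\|x\|$ and $S=\|\theta^*\|D_T$, so that $S\le\kappa(\cA)S_\cA$. Rounds with $D_t=0$ have no regret. In the other rounds, use the regularizer $\lambda_t=D_t^2/T^2$ in $V_t$, and let
\[
\hat\theta_t=V_t^{-1}\sum_{s<t}x_sy_s,\qquad\beta=R\sqrt{d\log(1+T^3)+4\log T}.
\]
If some arm has $\|x\|_{V_t^{-1}}>1$, pull it. This is the warmup rule that \citet{gales22} use for a fixed arm set, applied here in every round. Otherwise pull a maximizer of $\la x,\hat\theta_t\ra+\beta\|x\|_{V_t^{-1}}$.

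Each $\lambda_t$ is deterministic and $\sqrt{\lambda_t}\|\theta^*\|\le S/T$. By a union bound over $t$, with probability at least $1-1/T$,
\[
|\la x,\hat\theta_t-\theta^*\ra|\le(\beta+S/T)\|x\|_{V_t^{-1}}\quad\text{for all }t\text{ and }x .
\]
A round with $D_t<D_T/T$ has regret at most $2S/T$. In all other rounds $\lambda_t\ge D_T^2/T^4$, so the sum of $\min\{1,\|x_t\|^2_{V_t^{-1}}\}$ over them is at most $\Lambda=2d\log(1+T^5)$. At most $\Lambda$ of these rounds use the first rule. Each of the rest has regret at most $2\beta\|x_t\|_{V_t^{-1}}+2S/T$. By Cauchy--Schwarz, and including the failure event,
\[
\EE\,\Reg_T\le2\beta\sqrt{T\Lambda}+2S\Lambda+4S .
\]
This proves (i). \qed

\section{Proof of Lemma~\ref{lem:agg}}\label{app:agg}

If $\zeta d>1/2$, the bound exceeds $2BT$ and is trivial. Assume $\zeta d\le1/2$. All inverses in round $t$ are taken on the span of $\cX_t$. By \citet{kiefer60}, there is a distribution $\nu_t$ on $\cX_t$ whose second-moment matrix $\Sigma$ satisfies $\|x\|^2_{\Sigma^{-1}}\le d$ on $\cX_t$.

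The algorithm maintains weights $w_t$, initially $w$, and a threshold $Y$, initially $0$. Let $q_t$ be the law of $\pi_t$ for $\pi\sim w_t$. Draw $x_t$ from $(1-\zeta d)q_t+\zeta d\,\nu_t$, and let $\Sigma_t$ be the second-moment matrix of this mixture. Define
\[
\hat r_t(\pi)=\pi_t^\top\Sigma_t^{-1}x_ty_t .
\]
This estimate has conditional mean $\la\pi_t,\theta^*\ra$ and satisfies
\[
|\hat r_t(\pi)|\le|y_t|/\zeta,\qquad\EE_{\pi\sim w_t}\hat r_t(\pi)^2\le2y_t^2\|x_t\|^2_{\Sigma_t^{-1}} .
\]
If $|y_t|\le Y$, set $w_{t+1}(\pi)\propto w_t(\pi)\exp(\zeta\hat r_t(\pi)/Y)$, with $0/0=0$. Otherwise set $Y=2|y_t|$ and reset the weights to $w$.

Fix $\pi$ and let $g_t=\hat r_t(\pi)-\EE_{\pi'\sim w_t}\hat r_t(\pi')$. Between resets, the exponents lie in $[-1,1]$. The usual analysis of exponential weights, using $e^a\le1+a+a^2$, bounds the sum of $g_t$ over such a stretch by
\[
\frac{Y\log(1/w(\pi))}{\zeta}+2\zeta\sum_t|y_t|\,\|x_t\|^2_{\Sigma_t^{-1}} .
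\]
The round that creates the threshold $Y$ has $g_t\le2|y_t|/\zeta=Y/\zeta$. Successive thresholds more than double, so their sum is at most $4\max_t|y_t|$. Hence, on every sample path,
\[
\sum_{t=1}^Tg_t\le4\max_t|y_t|\,\frac{1+\log(1/w(\pi))}{\zeta}+2\zeta\sum_{t=1}^T|y_t|\,\|x_t\|^2_{\Sigma_t^{-1}} .
\]
We have $\EE\max_t|y_t|\le B+R\sqrt{2\log(2T)}$ and $\EE[|y_t|\,\|x_t\|^2_{\Sigma_t^{-1}}]\le(B+R)d$. Sampling from the mixture rather than from $q_t$ costs at most $2\zeta dBT$. Taking expectations proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:unitslb}}\label{app:unitslb}

Let
\[
\Delta=S/2,\qquad\tau=\max\{1,R^2/\Delta^2\},\qquad n=\big\lfloor\sqrt{mT/(d\tau)}\big\rfloor,\qquad h=\lfloor T/n\rfloor .
\]
Since $T\ge md\tau$, we have $n\ge m$ and $h\ge T/(2n)\ge\tau$. Let $p=(m-1)/(4n)\le1/4$ and fix a small $\eps>0$.

We draw an instance with $n$ stages of $h$ rounds before play starts. The \emph{safe} arm $e_1$ lies in block $1$, and $\theta^*_1=\Delta$. The other $m-1$ blocks are initially \emph{live}. Stage $s$ is \emph{active} if fewer than $(m-1)/2$ blocks have been retired. An active stage offers $e_1$ and the arms $\eps^{-s}e_i$ for all $J\ge d/4$ coordinates $i$ of live blocks. With probability $p$, one of these coordinates is chosen uniformly as the \emph{winner}. In that case we set $\theta^*_i=2\Delta\eps^s$ and retire its block after the stage. All other rounds offer only $e_1$, and all other coordinates of $\theta^*$ are zero.

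Every such instance has $\Sb\le S$. The expected number of winners is at most $(m-1)/4$, so by Markov's inequality each stage is active with probability at least $1/2$. A winner has mean $2\Delta$ in its own stage and at most $S\eps$ in earlier stages. By Eq.~\eqref{eq:tv}, as $\eps\to0$ it suffices to bound the regret in the reference environment where those earlier means are zero. There, given the history before an active stage, the winner is still distributed as described.

Condition on such a history. Let $N_i$ count the pulls of coordinate $i$ in the stage. Let $P_0$ be the law with no winner, with expectation $\EE_0$, and let $P_i$ be the law with winner $i$.

If $\sum_i\EE_0N_i\ge J\tau/16$, the expected regret of the stage is at least $(1-p)\Delta J\tau/16\ge3\Delta d\tau/256$.

Otherwise the average of $\EE_0N_i$ over $i$ is below $\tau/16$. Coupling and Pinsker's inequality give
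\[
\mathrm{TV}(P_0,P_i)\le\min\big\{\EE_0N_i,\ (\Delta/R)\sqrt{\EE_0N_i}\big\}.
\]
The average of this bound is at most $1/4$, by the first term if $\tau=1$ and by the second otherwise. The average of $P_0(N_i>h/2)$ is at most $\tau/(8h)\le1/8$. So the average of $P_i(N_i\le h/2)$ is at least $1/2$, and the expected regret of the stage is at least $p\Delta h/4$.

Summing over the stages gives expected regret at least
\[
\frac\Delta2\min\Big\{\frac{3nd\tau}{256},\ \frac{(m-1)h}{16}\Big\}.
\]
Both $nd\tau$ and $mh$ are at least $\frac12\sqrt{mdT\tau}$, and $\Delta\sqrt\tau=\max\{S/2,R\}$. The theorem follows. \qed

\section{Proof of Lemma~\ref{lem:diag}}\label{app:diag}

Let $D_{t,i}$ be the running scale of coordinate $i$. A policy is specified by times $\tau_1,\dots,\tau_d\in\{1,\dots,T\}$ and integers $a_1,\dots,a_d\in[-n^2,n^2]$. In round $t$ it maximizes
\[
\sum_{i:\ \tau_i\le t,\ D_{\tau_i,i}>0}\frac{a_ix_i}{n^2D_{\tau_i,i}}
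\]
over $x\in\cX_t$. There are at most $(3n^2T)^d$ such policies.

Fix an instance with $\Sd>0$, the other case being trivial. Let $\tau_i$ be the first round with $D_{\tau_i,i}\ge D_{T,i}/n$. Since $D_{T,i}|\theta_i^*|\le\Sd$, we can choose $a_i$ with $|a_i/n^2-D_{\tau_i,i}\theta_i^*/\Sd|\le1/n^2$. Before round $\tau_i$, we have $|x_i\theta_i^*|/\Sd\le1/n$. From round $\tau_i$ on, $|x_i|\le nD_{\tau_i,i}$, so the $i$-th term of the score is within $1/n$ of $x_i\theta_i^*/\Sd$. The score is thus always within $d/n$ of $\la x,\theta^*\ra/\Sd$, and the regret is at most $2dT\Sd/n$. \qed

\end{document}
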